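# On the Cost of Preconditioning When Gradient Errors Are Measured in the Wrong Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter proved that scaled trust region methods converge when the relative gradient error is bounded in the norm induced by the scaling, and showed by example that a Euclidean bound is no substitute. We study what this mismatch of norms costs. Let the Hessian of $f$ lie everywhere between $(1-q)P$ and $(1+q)P$, where $q<1$ and $P$ is a known positive definite matrix with condition number at most $\kappa$. Let gradients have Euclidean relative error $\zeta<1$. If $q$ or $\zeta$ is zero, a linear rate independent of $\kappa$ is easily obtained. We show that if both are positive, however small, and the dimension is unrestricted, then the worst-case number of evaluations per digit of accuracy grows as a power of $\kappa$. This holds for every method, even with randomization and exact function values. We also give multilevel methods that attain the best power asymptotically. As $q\zeta\to0$ with $q$ and $\zeta$ bounded away from one, the optimal exponent is $(1+o(1))p$, where $q^{2p}+\zeta^{2p}=1$. For fixed $q>0$, the cost per digit stays bounded as $\kappa\to\infty$ if and only if $\zeta=O(\kappa^{-1/2})$.

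**Key words.** Unconstrained optimization, inexact gradients, preconditioning, multilevel methods, lower bounds.

## 1. Introduction

**1.1. Scaling matrices and inexact gradients.** We study the minimization of $f:\mathbb R^n\to\mathbb R$ when the gradient at $x$ is available only through a vector $g$ with

$$\|g-\nabla f(x)\|\le\zeta\|g\|,\qquad \zeta<1. \tag{1.1}$$

Carter [2] showed that (1.1) gives global convergence of unscaled trust region methods, provided $\zeta$ is below a bound set by their parameters. For a method with scaling matrix $D$, or equivalently with preconditioner $P=D^TD$, his theory measures the error in the norm induced by $P^{-1}$. In [2, Section 4.3.2] he tries the Euclidean norm instead. He finds that $-P^{-1}g$ may then point uphill, so that all short trial steps are rejected.

That example defeats one family of algorithms. It leaves open whether a preconditioner can be put to good use at all under (1.1). The question arises whenever the source of the error knows nothing about $P$, as when a gradient is rounded or compressed. To isolate it, we suppose that the preconditioner is good:

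$$(1-q)P\preceq\nabla^2f(x)\preceq(1+q)P\quad\text{for all }x,\qquad I\preceq P\preceq\kappa I. \tag{1.2}$$

Any pair of bounds $mP\preceq\nabla^2 f\preceq KmP$ takes this form after rescaling, with $q=(K-1)/(K+1)$.

Either imperfection is harmless by itself. If $\zeta=0$, the preconditioned gradient iteration contracts by the factor $q$. If $q=0$, a multiple of $-P^{-1}g$ is an inexact Newton step in the sense of [3], and it reduces $\|\nabla f\|$ by the factor $\zeta$. When both are present, two remedies are standard:

(i) Make $\zeta\sqrt\kappa<1$, so that (1.1) implies a relative bound in Carter's norm.

(ii) Discard $P$.

For (ii), relative errors have been analyzed since Polyak [9]; see [4] and [7]. The best bound known to us is $O(\sqrt\kappa+\zeta^2\kappa)$ evaluations per digit, for $q$ and $\zeta$ bounded away from one [10], [12]. This is linear in $\kappa$ at every fixed precision. Vasin and Gasnikov [11] prove a lower bound of order $\kappa^{\pi/(2\pi-2\arcsin\zeta)}$ for methods that stay in the span of the computed gradients. It says nothing about methods that use $P$.

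**1.2. Statement of results.** An *evaluation* at $x$ returns $f(x)$ exactly, together with some $g$ satisfying (1.1). A method knows $P$, $q$ and $\zeta$, and may be randomized. Let $\mathcal C=\mathcal C(\kappa,\epsilon,q,\zeta)$ be the least number of evaluations with which some method finds, with probability at least $1/2$, a point satisfying

$$f(x)-f^*\le\epsilon\,(f(x_0)-f^*). \tag{1.3}$$

The method must do so in every dimension, for every problem obeying (1.1) and (1.2). Let $p(q,\zeta)$ be the positive root of

$$q^{2p}+\zeta^{2p}=1. \tag{1.4}$$

THEOREM 1.1. *Let $0<q,\zeta<1$, $\kappa\ge1$ and $0<\epsilon\le1/2$.*

*(i) We have $\mathcal C\ge c\,\kappa^{p_-}\log(1/\epsilon)$, where $p_-=p(q/6,\zeta/27)>0$ and $c>0$ depends only on $q$ and $\zeta$.*

*(ii) Fix $\bar q<1$ and let $q,\zeta\le\bar q$. If $q\zeta$ is below a threshold depending only on $\bar q$, then $\mathcal C\le C\kappa^{p_+}\log(1/\epsilon)$, with $C$ and $p_+$ independent of $\kappa$ and $\epsilon$. A deterministic method that uses no function values attains this bound.*

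*(iii) As $q\zeta\to0$ with $q,\zeta\le\bar q$, both $p_-$ and $p_+$ equal $(1+o(1))\,p(q,\zeta)$.*

Thus, in high dimension, no fixed precision preserves the rate that a preconditioner gives with exact gradients. On the other hand, for every $q<1$, a precision independent of $\kappa$ makes the exponent as small as we please. For fixed $q$ and $\zeta\to0$, the exponent is asymptotic to $\log\log(1/\zeta)/(2\log(1/\zeta))$.

When the precision grows with $\kappa$, we can find $\mathcal C$ up to a constant factor.

THEOREM 1.2. *Fix $q\in(0,1)$, and let $\kappa\to\infty$ with $\zeta=\zeta(\kappa)\in(0,1)$. The following hold uniformly in $\epsilon\le1/2$.*

*(i) $\mathcal C=O(\log(1/\epsilon))$ if and only if $\zeta\sqrt\kappa=O(1)$.*

*(ii) If $\zeta=\kappa^{-s}$, where $s>0$ is fixed and $1/(2s)$ is not an integer, then*

$$\mathcal C=\Theta\big((\log\kappa)^{\lfloor1/(2s)\rfloor}\log(1/\epsilon)\big).$$

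Two ingredients have precedents. The shape of our recursion is related to the multigrid W-cycle [5] and to the method of Kelner et al. [6] for multiscale objectives with exact gradients. Lower bounds that reveal one hidden direction per evaluation go back to [8], and we randomize the directions in the manner of [13] and [1]. The new elements are a tree of variables on which the gradient error enforces a depth-first search, and an averaging rule that keeps errors from accumulating across scales.

**1.3. Synopsis.** Section 2 passes to scaled variables and collects two lemmas. Section 3 proves the lower bound. Section 4 presents the algorithms and derives Theorems 1.1 and 1.2. Section 5 lists what remains open, and the Appendix contains one deferred proof.

**1.4. Nomenclature and standard assumptions.** Throughout, $f$ is twice continuously differentiable, (1.1) and (1.2) hold, and $f^*=\min f$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|v\|_P=(v^TPv)^{1/2}$. The error in an approximate gradient is $e=g-\nabla f(x)$. Only evaluations are counted as work.

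## 2. The scaled problem

**2.1. Change of variables.** After an orthogonal transformation, $P=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n)$ with $1\le\Lambda_i\le\kappa$. Replace $x$ by $P^{1/2}x$ and $g$ by $P^{-1/2}g$. We use these variables from now on and keep the old symbols. The standard assumptions become

$$(1-q)I\preceq\nabla^2f\preceq(1+q)I,\qquad \|e\|_P\le\zeta\|g\|_P. \tag{2.1}$$

In particular, $T(x)=x-\nabla f(x)$ is Lipschitz with constant $q$.

The error bound in (2.1) holds whenever $\|e\|_P\le\frac\zeta2\|\nabla f\|_P$. If $\zeta\le\frac12$, it implies $\|e\|_P\le2\zeta\|\nabla f\|_P$. Expanding the squares shows that it is equivalent to

$$\|(1-\zeta^2)g-\nabla f\|_P\le\zeta\|\nabla f\|_P. \tag{2.2}$$

Let $\Pi_\lambda$ be the orthogonal projector onto the coordinates with $\Lambda_i\ge\lambda$. We call coordinates with large $\Lambda_i$ *stiff* and those with small $\Lambda_i$ *soft*.

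*Example 2.1.* Take $P=\operatorname{diag}(1,\kappa)$, $f(x)=\frac12\|x\|^2+qx_1x_2$ and $e=(\frac12\zeta\sqrt\kappa\,\partial_2f,\,0)^T$. Then (2.1) holds. The iteration $x\mapsto x-g$ is linear with trace $-\frac12q\zeta\sqrt\kappa$, so it is unstable when $q\zeta\sqrt\kappa>4$. The gradient error carries the stiff residual into the soft coordinate and magnifies it. The error in the preconditioner then carries it back.

**2.2. Steps in a subspace.** For $\bar q\in[q,1)$, put

$$\mu=1-\bar q,\qquad\rho=1-\mu^3. \tag{2.3}$$

LEMMA 2.2. *Let $\Pi$ be an orthogonal projector, let $S$ be a translate of its range, and let $\Gamma=f-\min_Sf$. For $y,y'\in S$ and $g=\nabla f(y)+e$,*

$$2\mu\Gamma(y)\le\|\Pi\nabla f(y)\|^2\le4\Gamma(y), \tag{2.4}$$

$$\|y-y'\|^2\le(4/\mu)\big(\Gamma(y)+\Gamma(y')\big), \tag{2.5}$$

$$\Gamma(y-\Pi g)\le\rho\,\Gamma(y)+\|\Pi e\|^2/\mu. \tag{2.6}$$

*Proof.* The first two statements are the usual consequences of $\mu I\preceq\nabla^2f\preceq2I$ on $S$. With $F=\Pi\nabla f(y)$, the upper bound $1+\bar q$ on the Hessian gives

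$$f(y-\Pi g)-f(y)\le-\tfrac\mu2\|F\|^2+\bar qF^T\Pi e+\tfrac{1+\bar q}2\|\Pi e\|^2.$$

Insert $2F^T\Pi e\le\mu\|F\|^2+\|\Pi e\|^2/\mu$. The right side is then at most $-\frac12\mu^2\|F\|^2+\|\Pi e\|^2/\mu$, and (2.4) completes the proof. □

**2.3. A counting function.** Given $a,b>1$ and an integer $k\ge1$, define

$$N_k(K)=1\quad(0<K<1),\qquad N_k(K)=kN_k(K/b)+N_k(K/a)\quad(K\ge1). \tag{2.7}$$

LEMMA 2.3. *We have*

$$N_k(K)=1+\sum_{i,j\ge0:\ a^ib^j\le K}k^{j+1}\binom{i+j}{j}. \tag{2.8}$$

*Suppose $kb^{-p}+a^{-p}=1$, and let $B=\max\{a,b\}$. Then $N_k(K)\ge K^p$ for all $K>0$, and $N_k(K)\le(BK)^p$ for $K\ge1/B$.*

*Proof.* The number $N_k(K)$ counts the leaves of the recursion tree of (2.7). If $a^ib^j\le K$, then $k^j\binom{i+j}j$ interior nodes are reached by $i$ divisions by $a$ and $j$ divisions by $b$. Each interior node adds $k$ leaves, which gives (2.8). The two inequalities hold for $K<1$ and extend by induction through (2.7). □

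## 3. A lower bound for all methods

**3.1. Introduction.** A method can see a soft residual only after it has made the stiff residuals small. We build a quadratic in which each attempt to move a variable disturbs stiffer variables, whose repair disturbs still stiffer ones. The method is then forced to visit the nodes of a tree one at a time. In this section

$$\theta=q/3,\qquad a=36/q^2,\qquad b=729/\zeta^2.$$

**3.2. The tree.** Fix an integer $\ell\ge1$. Each node $v$ has a weight $\Lambda_v\in[1,\kappa]$. The children of a node carry indices $j\ge0$ and are listed by *decreasing* index. A child $v$ of index $j$ has coupling $\theta_v=2^{-j}\theta$. There are two kinds of node.

(a) The *spine* nodes $m_0,\dots,m_\ell$ have weight one, and $m_0$ is the root. For $i<\ell$, the node $m_i$ has a child of index $j$ and weight $b^j$ for each $j\ge0$ with $b^j\le\kappa$. The child of index zero is $m_{i+1}$. The node $m_\ell$ has no children.

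(b) Any other node, of weight $\Lambda$, has a child of index $j$ and weight $ab^j\Lambda$ for each $j\ge0$ with $ab^j\Lambda\le\kappa$.

Number the nodes $0,1,\dots,M$ in depth-first preorder, so that $m_0=0$ and $m_\ell=M$.

The nonspine nodes hanging from one spine node $m_i$, $i<\ell$, correspond to the words in the letters $a,b$ that begin with $b$ and have product at most $\kappa$. Deleting the first letter and using (2.8) gives

$$M=\ell\,N_1(\kappa/b). \tag{3.1}$$

Let $v^-$ denote the parent of $v$. For $y\in\mathbb R^M$, with the convention $y_0=1$, set

$$r_v=y_v-\theta_vy_{v^-},\qquad\phi(y)=\tfrac12\sum_{v=1}^Mr_v^2,\qquad\|y\|_\Lambda^2=\sum_{v=1}^M\Lambda_vy_v^2.$$

Let $X$ be the $M\times M$ matrix with entries $X_{v,v^-}=\theta_v$ for $v^-\ne0$, and zeros elsewhere. Its columns have disjoint supports, so $\|X\|\le(4/3)^{1/2}\theta\le0.385q$. Hence $\nabla^2\phi=(I-X)^T(I-X)$ has its spectrum in $[1-q,1+q]$.

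Weights never decrease from parent to child, so Cauchy–Schwarz also gives $\|X^Tr\|_\Lambda\le0.385\|r\|_\Lambda$. Since $\nabla\phi=(I-X)^Tr$, we obtain

$$\|\nabla\phi(y)\|_\Lambda\ge0.615\,\|r\|_\Lambda. \tag{3.2}$$

The next lemma shows that everything beyond the first undiscovered node fits inside the permitted error.

LEMMA 3.1. *Let $1\le w\le M$, and suppose $y_v=0$ for all $v\ge w$. Then*

$$\sum_{v>w}\Lambda_v(\partial_v\phi(y))^2\le\frac{\zeta^2}{16}\|\nabla\phi(y)\|_\Lambda^2.$$

*Proof.* Let $c_v$ be the product of the couplings on the path from the root to $v$, and let $W_v=\Lambda_vc_v^2$. By construction, $W$ has two properties. It falls by the factor $b/4$ from each child to its next sibling. Since $a\theta^2=4$, it grows by at least the factor $4$ from a nonspine node to each of its children.

Let $0=v_0,v_1,\dots,v_h=w$ be the path to $w$. For $v>w$ we have $\partial_v\phi=-\theta_vy_{v^-}$, which vanishes unless $v^-<w<v$. In that case $v^-=v_i$ for some $i<h$, and $v$ is a later sibling of $v_{i+1}$. A spine node has no later siblings. So $v_{i+1}$ is a nonspine node, and so are all nodes below it.

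Fix such an $i$, and put $R_l=\Lambda_{v_l}^{1/2}|r_{v_l}|$. The identities $y_v/c_v=y_{v^-}/c_{v^-}+r_v/c_v$ telescope along the path, and $y_w=0$. Therefore

$$W_{v_{i+1}}^{1/2}\frac{|y_{v_i}|}{c_{v_i}}\le\sum_{l>i}\Big(\frac{W_{v_{i+1}}}{W_{v_l}}\Big)^{1/2}R_l\le\sum_{l>i}2^{-(l-i-1)}R_l=:Z_i.$$

The later siblings $v$ of $v_{i+1}$ contribute

$$\sum_v\Lambda_v\theta_v^2y_{v_i}^2=\frac{y_{v_i}^2}{c_{v_i}^2}\sum_vW_v\le\frac4{b-4}Z_i^2.$$

Young's convolution inequality gives $\sum_iZ_i^2\le4\sum_lR_l^2\le4\|r\|_\Lambda^2$. By (3.2), the total contribution is at most $43\|\nabla\phi\|_\Lambda^2/(b-4)$. The lemma follows because $b-4\ge725/\zeta^2$. □

**3.3. The lower bound.**

THEOREM 3.2. *Let $0<q,\zeta<1$, $\kappa\ge1$ and $0<\epsilon\le\frac12$. Put*

$$\ell=1+\Big\lfloor\frac{\log(1/(2\epsilon))}{\log(9/q^2)}\Big\rfloor,\qquad M=\ell\,N_1(\kappa/b).$$

*Consider any randomized method that starts at $0$ and makes fewer than $M$ evaluations. In some dimension $O(M^3\kappa/\zeta^2)$ there are a diagonal $P$, a quadratic $f$ and a fixed map $x\mapsto g(x)$, satisfying the standard assumptions, for which its output violates (1.3) with probability at least $0.99$.*

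*Proof.* Put $\delta=\zeta/(9\sqrt\kappa)$ and $d=\lceil100M^2/\delta^2\rceil$. Write $x=(x_1,\dots,x_M)$ with blocks in $\mathbb R^d$, and let $P$ equal $\Lambda_vI$ on block $v$. Choose independent, uniformly distributed unit vectors $u_v\in\mathbb R^d$. Define

$$y_v=u_v^Tx_v,\qquad\chi^2=\|x\|^2-\|y\|^2,\qquad f(x)=\phi(y)+\tfrac12\chi^2.$$

The Hessian condition in (2.1) holds, and $f^*=0$. Block $v$ of $\nabla f$ is $x_v+(\partial_v\phi(y)-y_v)u_v$. Both $\|\nabla\phi(y)\|_\Lambda$ and $\chi$ are at most $\|\nabla f(x)\|_P$.

Let $J(x)$ be the largest $v$ with $|y_v|>\delta\|x_v\|$, or zero if there is none. Let $g(x)$ agree with $\nabla f(x)$ in the blocks $v\le J(x)+1$, and let it equal $x_v$ in the other blocks.

(a) *The map $g$ is admissible.* We may assume $J(x)<M$. Split $y=y'+y''$, where $y''$ holds the coordinates beyond $J(x)$. Then $\|y''\|\le\sqrt2\,\delta\chi$. Apply Lemma 3.1 to $y'$ with $w=J(x)+1$, and use $\|\nabla^2\phi-I\|\le1$. This gives

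$$\|e\|_P\le\tfrac\zeta4\|\nabla\phi(y')\|_\Lambda+\sqrt\kappa\|y''\|\le\tfrac\zeta4\|\nabla\phi(y)\|_\Lambda+\tfrac32\sqrt\kappa\|y''\|\le\tfrac\zeta2\|\nabla f(x)\|_P.$$

(b) *Points with $J(x)<M$ are inaccurate.* Along the spine,

$$y_M=\theta^\ell+\sum_{i=1}^\ell\theta^{\ell-i}r_{m_i},$$

while $|y_M|\le\sqrt2\,\delta\chi$. Cauchy–Schwarz yields

$$\theta^{2\ell}\le\Big(2\delta^2+\frac1{1-\theta^2}\Big)\,2f(x)<3f(x).$$

Since $f(0)\le\frac23\theta^2$, we have $f(x)>\frac12\theta^{2\ell-2}f(0)\ge\epsilon f(0)$.

(c) *Each evaluation reveals at most one node.* Fix the random seed of the method. By adding idle evaluations, we may suppose that it evaluates at $x^1,\dots,x^{M-1}$ and outputs $x^M$.

Consider a simulation in which the $t$-th evaluation discloses the whole vector $y(x^t)$ and the direction $u_t$. These disclosures determine $f(x^t)$ and $J(x^t)$. If $J(x^t)<t$, they also determine $g(x^t)$, and the simulation passes the true answers to the method. Otherwise it passes zeros.

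Fix $v$ and condition on all directions other than $u_v$. In the simulation, each $x^t$ with $t\le v$ depends on $u_v$ only through the numbers $u_v^Tx_v^s$ with $s<t$. Gram–Schmidt produces orthonormal vectors $z_1,\dots,z_v$ such that $x_v^t\in\operatorname{span}\{z_1,\dots,z_t\}$ and $z_t$ is determined by the numbers $u_v^Tz_s$ with $s<t$.

Given those numbers, the remaining component of $u_v$ is uniform on a sphere in the orthogonal complement of $z_1,\dots,z_{t-1}$. By induction, $\mathbb E(u_v^Tz_t)^2=1/d$. Markov's inequality now shows that, with probability at least $1-M/(d\delta^2)$,

$$|u_v^Tx_v^t|\le\delta\|x_v^t\|\quad\text{for all }t\le v.$$

With probability at least $0.99$ this holds for every $v$. Then $J(x^t)<t$ for all $t$, so the simulation coincides with the true run, and (b) applies to $x^M$. Averaging over the seed and the directions produces a fixed choice of directions with the required property. □

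## 4. Algorithms that attain the exponent

**4.1. Introduction.** Section 3 suggests a plan. Before a step in the range of $\Pi_\lambda$, we reduce the residual in much stiffer coordinates, so that it does not contaminate the step. After the step, we repair the disturbance it has caused. The first task involves the coordinates above roughly $\lambda/\zeta^2$. The second involves those above roughly $\lambda/q^2$. This is the recursion (2.7).

There is one obstacle. Each step leaves its own gradient error in some band of the spectrum, and there are of the order of $\log\kappa$ bands. If every step used only the latest gradient, the direct estimate would add these errors and require $\zeta\to0$ as $\kappa\to\infty$. We therefore base each step on a weighted mean over the whole preceding subcycle. All bands can then be charged to one average of the errors.

**4.2. The multilevel cycle.** Fix $\bar q\in[q,1)$, and let $\mu$ and $\rho$ be given by (2.3). Choose an integer $k\ge1$ and numbers $a,b$ with

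$$16k\rho^k\le1,\qquad2\le a\le\frac{\mu^2}{32q^2\rho^{k-1}},\qquad b\ge4k\rho^{1-k}. \tag{4.1}$$

Define the weights

$$\omega_j=\frac{\rho^{1-j}}{4kb}\quad(1\le j\le k),\qquad\omega_{k+1}=1-\sum_{j\le k}\omega_j\ge\tfrac12.$$

**Algorithm (1).** The procedure $\mathrm{CYCLE}(\lambda,x)$, in which $x$ is a local variable.

(a) If $\lambda>\kappa$, evaluate $g$ at $x$ and return $x-g$.

(b) For $j=1,\dots,k$ do:

  (b.1) Set $z_j=\mathrm{CYCLE}(b\lambda,x)$.

  (b.2) Replace $x$ by $x+\Pi_\lambda(z_j-x)$.

(c) Set $z_{k+1}=\mathrm{CYCLE}(a\lambda,x)$.

(d) Return $\sum_{j=1}^{k+1}\omega_jz_j$.

One *major iteration* replaces $x$ by $\mathrm{CYCLE}(b,x)$. It costs $N_k(\kappa/b)$ evaluations.

The calls in a major iteration form a tree with root $o$. A node $v$ has arguments $(\lambda_v,x_v)$, and we write $\Pi_v$ for $\Pi_{\lambda_v}$. An interior node has children $v_1,\dots,v_{k+1}$. At a leaf $t$, the evaluation at $x_t$ gives $g_t=\nabla f(x_t)+e_t$.

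For the analysis, draw a random leaf by moving from each node to its $j$-th child with probability $\omega_j$. Let $\pi_v$ be the probability of passing through $v$. Let $\mathbb E_v$ be the expectation conditional on doing so, and let $\mathbb E=\mathbb E_o$.

The call at $v$ returns $\mathbb E_v(x_t-g_t)$. All points below $v$ lie in $S_v=x_v+\operatorname{range}\Pi_v$. Hence

$$x_{v_{j+1}}=\mathbb E_{v_j}(x_t-\Pi_vg_t),\qquad1\le j\le k. \tag{4.2}$$

**4.3. Averaged errors.** Put

$$m_v=\pi_v\lambda_v,\qquad\eta=\mathbb E\|e_t\|_P^2,\qquad\bar e_v=\mathbb E_{v_k}e_t.$$

The errors will enter through two sums over the interior nodes:

$$\mathcal E=\sum_vm_v\sum_{j\le k}\mathbb E_{v_j}\|\Pi_ve_t\|^2,\qquad\mathcal B=\sum_v\pi_v\sum_{i:\,\Lambda_i\ge\lambda_v}\min\{\Lambda_i,a\lambda_v\}\,(\bar e_v)_i^2.$$

Both can be bounded without reference to the depth of the tree.

LEMMA 4.1. *We have $\mathcal E\le8kb\eta$ and $\mathcal B\le54kb\eta$.*

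*Proof.* Every child satisfies $\pi_v\le4kb\,\pi_{v_j}$. Along a path the thresholds at least double, so those not exceeding $\Lambda_i$ sum to at most $2\Lambda_i$. Consequently

$$\mathcal E\le4kb\sum_t\pi_t\sum_{v\text{ above }t}\lambda_v\|\Pi_ve_t\|^2\le8kb\eta.$$

For $\mathcal B$, fix $i$ and let $\psi=(e_t)_i$. For $l\ge0$, let $\mathcal V_l$ be the set of interior nodes with $\Lambda_ia^{-l-1}<\lambda_v\le\Lambda_ia^{-l}$.

No node of $\mathcal V_l$ lies at or below the last child of another. Thus the last children of these nodes have disjoint sets of leaves, and Jensen's inequality gives

$$\sum_{v\in\mathcal V_l}\pi_v(\mathbb E_{v_{k+1}}\psi)^2\le2\,\mathbb E\psi^2.$$

Orthogonality of martingale increments gives

$$\sum_v\sum_{j\le k+1}\pi_{v_j}(\mathbb E_{v_j}\psi-\mathbb E_v\psi)^2\le\mathbb E\psi^2.$$

Now write

$$\mathbb E_{v_k}\psi=(\mathbb E_{v_k}\psi-\mathbb E_v\psi)-(\mathbb E_{v_{k+1}}\psi-\mathbb E_v\psi)+\mathbb E_{v_{k+1}}\psi.$$

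The last three displays show that

$$\sum_{v\in\mathcal V_l}\pi_v(\bar e_v)_i^2\le3(4kb+2)\,\mathbb E\psi^2\le18kb\,\mathbb E\psi^2.$$

On $\mathcal V_l$, the coefficient $\min\{\Lambda_i,a\lambda_v\}$ is at most $\Lambda_i\min\{1,a^{1-l}\}$. These bounds sum over $l$ to at most $3\Lambda_i$. Summing over $i$ finishes the proof. □

**4.4. Convergence.**

THEOREM 4.2. *There is a constant $c>0$, depending only on $\bar q$ and $k$, with the following property. If (4.1) holds and $b\zeta^2\le c$, then each major iteration of Algorithm (1) multiplies $f-f^*$ by at most $(1+\rho)/2$.*

*Proof.* Below, $C$ denotes constants depending only on $\bar q$ and $k$. Let $\Gamma_v=f-\min_{S_v}f$, and define

$$\gamma_v=\Gamma_v(x_v),\qquad d_v=\max\{0,\ \mathbb E_vf(x_t)-f(x_v)\}.$$

Both quantities vanish at leaves. Put $\mathcal G=\sum_vm_v\gamma_v$ and $\mathcal D=\sum_vm_vd_v$.

(a) *One interior node.* Fix $v$, and let

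$$H_j=\Gamma_v(x_{v_j}),\qquad G_j=\mathbb E_{v_j}\Gamma_v(x_t),\qquad\nu_j=\mathbb E_{v_j}\|\Pi_ve_t\|^2.$$

Then $H_1=\gamma_v$ and $G_j\le H_j+d_{v_j}$. By (4.2), convexity and (2.6), we have $H_{j+1}\le\rho G_j+\nu_j/\mu$ for $j\le k$. Induction gives

$$G_j\le\rho^{j-1}\gamma_v+\sum_{i\le j}\rho^{j-i}d_{v_i}+\frac1\mu\sum_{i<j}\nu_i,\qquad j\le k+1. \tag{4.3}$$

With $s_v=\sum_{i\le k}(d_{v_i}+\nu_i)$, the same induction gives

$$G_j\le\rho^{j-1}\gamma_v+Cs_v\quad(j\le k),\qquad H_j\le\rho^{j-1}\gamma_v+Cs_v\quad(j\le k+1). \tag{4.4}$$

(b) *Increases in $f$.* We have $\mathbb E_vf(x_t)-f(x_v)=\sum_j\omega_jG_j-\gamma_v$. Insert (4.3). For $i\le k$, the coefficient of $d_{v_i}$ is at most

$$k\omega_i+\rho^{k+1-i}=(k+4k\rho^kb)\,\omega_i\le\tfrac12b\,\omega_i.$$

The coefficient of $d_{v_{k+1}}$ is $\omega_{k+1}\le\frac12a\,\omega_{k+1}$. Hence

$$m_vd_v\le\frac12\sum_{i\le k+1}m_{v_i}d_{v_i}+\frac{m_v}\mu\sum_{i\le k}\nu_i.$$

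Summing over $v$ gives $\mathcal D\le2\mathcal E/\mu$. Also $m_v\le4k\,m_{v_i}$ for $i\le k$. Lemma 4.1 therefore yields

$$\mathcal D+\sum_vm_vs_v\le Cb\eta. \tag{4.5}$$

(c) *Gaps on entry.* Since $S_{v_j}\subset S_v$, we have $\gamma_{v_j}\le H_j$. By (4.4) and the choice of weights,

$$\sum_{j\le k}m_{v_j}\gamma_{v_j}\le m_v\big(\tfrac14\gamma_v+Cs_v\big). \tag{4.6}$$

Let $w=v_{k+1}$ be the last child. Equation (4.2) shows that

$$\Pi_v\nabla f(x_w)=r_v-\Pi_v\bar e_v,\qquad r_v=\Pi_v\,\mathbb E_{v_k}\big(T(x_t)-T(x_w)\big). \tag{4.7}$$

The Lipschitz bound on $T$ and (2.5) give $\|r_v\|^2\le(4q^2/\mu)(G_k+H_{k+1})$. By (4.4) and the upper bound on $a$,

$$a\|r_v\|^2\le\tfrac\mu4\gamma_v+Cs_v. \tag{4.8}$$

Applying (2.4) on $S_w$ gives $\gamma_w\le(\|r_v\|^2+\|\Pi_w\bar e_v\|^2)/\mu$. Therefore

$$m_w\gamma_w\le m_v\big(\tfrac14\gamma_v+Cs_v\big)+\pi_va\lambda_v\|\Pi_w\bar e_v\|^2/\mu. \tag{4.9}$$

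Add (4.6) and (4.9), and sum over $v$. The result is

$$\mathcal G-b\gamma_o\le\tfrac12\mathcal G+C\sum_vm_vs_v+\mathcal B/\mu,$$

so that

$$\mathcal G\le2b\gamma_o+Cb\eta. \tag{4.10}$$

(d) *Gradients in the norm of the error.* Along the path to a leaf, the projectors $\Pi_v-\Pi_{v_j}$ split $\Pi_o$ into disjoint bands. Thus

$$\mathbb E\|\Pi_o\nabla f(x_t)\|_P^2=\sum_v\sum_{j\le k+1}\pi_{v_j}\mathbb E_{v_j}\|(\Pi_v-\Pi_{v_j})\nabla f(x_t)\|_P^2.$$

For $j\le k$, the weights in the band are below $b\lambda_v$. By (2.4) and (4.4), these $k$ terms total at most

$$4m_v\sum_{j\le k}b\,\omega_jG_j\le m_v(\gamma_v+Cs_v).$$

For the last child $w$, put $Q=\Pi_v-\Pi_w$. At leaves below $w$ we have $Q(x_t-x_w)=0$, and (4.7) gives

$$Q\nabla f(x_t)=Q\big(r_v-\bar e_v+T(x_w)-T(x_t)\big).$$

The weights in this band are below $a\lambda_v$. Moreover, (2.5) gives $\mathbb E_w\|x_t-x_w\|^2\le(4/\mu)(2\gamma_w+d_w)$. So the term for $w$ is at most

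$$3m_va\|r_v\|^2+3\pi_v\|Q\bar e_v\|_P^2+Cm_w(\gamma_w+d_w).$$

The middle terms sum to at most $3\mathcal B$. Using (4.5), (4.8) and (4.10), we conclude that

$$\mathbb E\|\Pi_o\nabla f(x_t)\|_P^2\le Cb(\gamma_o+\eta). \tag{4.11}$$

(e) *Closing the estimate.* Let $\Gamma=f-f^*$, and let $x=x_o$. Then $\gamma_o\le\Gamma(x)$. Since $m_o=b$, inequality (4.5) gives $d_o\le C\eta$.

The coordinates outside the range of $\Pi_o$ have weights below $b$. By (2.4), they contribute at most $4b(\Gamma(x)+d_o)$ to $\mathbb E\|\nabla f(x_t)\|_P^2$. Taking $c\le1$ ensures $\zeta\le\frac12$, so (4.11) implies

$$\eta\le4\zeta^2\,\mathbb E\|\nabla f(x_t)\|_P^2\le Cb\zeta^2(\Gamma(x)+\eta).$$

For small $c$ this gives $\eta\le Cc\,\Gamma(x)$.

The new iterate is $x^+=\mathbb E(x_t-g_t)$. Apply convexity and (2.6) with $\Pi=I$, and note that $\|e_t\|\le\|e_t\|_P$. We obtain

$$\Gamma(x^+)\le\rho(\Gamma(x)+d_o)+\eta/\mu\le(\rho+Cc)\,\Gamma(x).$$

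It remains to choose $c$ so small that $Cc\le(1-\rho)/2$. □

We will use two choices of parameters. Both take $b=c/\zeta^2$ and require $\zeta$ to be small enough that $b$ satisfies (4.1).

**Choice I.** If $q\le1/50$, take $\bar q=1/50$, $k=1$ and $a=(6q)^{-2}$. By Lemma 2.3, the exponent of $\kappa$ is $p(6q,C_0\zeta)$ for an absolute constant $C_0$.

**Choice II.** For any $\bar q<1$ and $q\le\bar q$, take $a=2$. Take $k$ large enough, depending only on $\bar q$, that the first two conditions in (4.1) hold.

**4.5. Large gradient errors.** Theorem 4.2 needs $\zeta$ to be small. If instead $q$ is small, a variant of the cycle tolerates any $\zeta<1$. We may assume $\zeta\ge\frac12$, since (1.1) remains true when $\zeta$ is increased. Put

$$\tau=10^{-6}(1-\sqrt\zeta)^2,\qquad b=\tau/q^2,\qquad k=1+\Big\lceil\frac{\log q^{-2}}{\log\zeta^{-1}}\Big\rceil.$$

**Algorithm (2).** Modify Algorithm (1) as follows.

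(a) Multiply every approximate gradient by $1-\zeta^2$.

(b) Omit step (c), and use weights $\omega_1,\dots,\omega_k$ that are proportional to $\zeta^{-j}$ and sum to one.

(c) In a major iteration, call $\mathrm{CYCLE}(1,x)$, and take the weighted mean $\mathbb Ex_t$ of the evaluation points as the new iterate.

THEOREM 4.3. *If $\frac12\le\zeta<1$ and $q\le\sqrt\tau/2$, then each major iteration of Algorithm (2) multiplies $f-f^*$ by at most $1/20$. It uses at most $k\,\kappa^{\log k/\log b}$ evaluations.*

The proof is in the Appendix.

**4.6. Proofs of the main theorems.**

*Proof of Theorem 1.1.* In Theorem 3.2 we have $\ell\ge\log(1/\epsilon)/(2\log(9/q^2))$. Lemma 2.3 gives $N_1(\kappa/b)\ge(\kappa/b)^{p_-}$. This proves (i).

If $q\zeta$ is small enough, then Choice II or Theorem 4.3 applies, the latter with $\zeta$ increased to $\max\{\bar q,\frac12\}$. Let $p_+$ be the least exponent supplied by those of Choice I, Choice II and Theorem 4.3 that apply. This proves (ii), and necessarily $p_+\ge p_-$.

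For (iii), put $\alpha=\log q^{-2}$ and $\beta=\log\zeta^{-2}$. By passing to subsequences, we need only consider three cases.

(a) *Both $\alpha$ and $\beta$ tend to infinity.* The root of $e^{-p\alpha}+e^{-p\beta}=1$ is decreasing in each of $\alpha,\beta$, and is homogeneous of degree $-1$ in the pair. Bounded changes in $\alpha$ and $\beta$ therefore alter it by a factor $1+o(1)$. This covers $p_-$ and the exponent of Choice I.

(b) *$\alpha$ is bounded and $\beta\to\infty$.* Each of $p(q,\zeta)$, $p_-$ and the exponent of Choice II solves an equation

$$k'e^{-p(\beta+O(1))}=1-e^{-p\alpha'},$$

with $k'$ and $\alpha'$ bounded above and away from zero. At $p=\xi(\log\beta)/\beta$, with $\xi>0$ fixed, the left side is $\beta^{-\xi+o(1)}$ and the right side is $\beta^{-1+o(1)}$. Hence all three roots are asymptotic to $(\log\beta)/\beta$.

(c) *$\beta$ is bounded and $\alpha\to\infty$.* By symmetry, $p(q,\zeta)$ and $p_-$ are asymptotic to $(\log\alpha)/\alpha$. So is the exponent $\log k/\log b$ in Theorem 4.3. □

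*Proof of Theorem 1.2.* Theorem 3.2 bounds $\mathcal C/\log(1/\epsilon)$ below by a constant times $N_1(\kappa/b)$. Once $\zeta$ is small, Choice II bounds it above by a constant times $N_k(\kappa/b)$. In each bound, $a$ and $k$ depend only on $q$, and $b$ is a constant multiple of $\zeta^{-2}$.

By (2.8), these counts are bounded when $\kappa\zeta^2$ is bounded. The terms with $j=0$ show that they are unbounded otherwise. This proves (i).

For (ii), let $h=\lfloor1/(2s)\rfloor$. For large $\kappa$, the sum in (2.8) contains exactly the indices $j<h$. For each of them, $i$ ranges up to a bound of order $\log\kappa$. Hence both counts have order $(\log\kappa)^h$. □

## 5. Conclusion

**5.1. Summary of results.** Measuring the gradient error in the norm of the scaling, as in [2], matters for every algorithm. Under (1.2) with a fixed $q>0$, and in unrestricted dimension, a Euclidean error bound gives a cost per digit independent of $\kappa$ only if $\zeta=O(\kappa^{-1/2})$. That is the precision, up to a constant, at which it already implies Carter's condition.

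At fixed precision the loss is a power of $\kappa$. When $q\zeta$ is small and neither factor is near one, that power is small and is given asymptotically by $q^{2p}+\zeta^{2p}=1$. A better preconditioner and a better gradient then reduce the exponent symmetrically.

**5.2. Final remarks.** We have not found the exact exponent for fixed $q$ and $\zeta$. When neither is small, we prove only the lower bound.

The algorithms use the values of $q$ and $\zeta$ and the spectral projectors of $P$. The projectors cost almost nothing for a diagonal scaling. For a general preconditioner it would be useful to replace them by solves with $P+\lambda I$, which are the systems that arise in a Euclidean trust region step with model Hessian $P$.

The lower bound uses a dimension polynomial in $\kappa$ and $\log(1/\epsilon)$ for fixed $q$ and $\zeta$, and a matrix $P$ with eigenvalues of high multiplicity. Particular spectra, such as those of discretized differential operators, may allow faster methods.

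## 6. Appendix

**6.1. Proof of Theorem 4.3.** Let $e_t$ now denote the error of the rescaled gradient. Put

$$\Phi=(\mathbb E\|\nabla f(x_t)\|_P^2)^{1/2},\qquad E=(\mathbb E\|e_t\|_P^2)^{1/2}.$$

By (2.2), $E\le\zeta\Phi$. The parameters satisfy $b\ge4$, $\omega_1\le q^2$ and $\omega_j=\omega_{j-1}/\zeta\le2\omega_{j-1}$.

All leaves have the same depth $m$, the least integer with $b^m>\kappa$. There are $k^m$ of them, which gives the stated count.

Let $x^0,\dots,x^m=x_t$ be the entry points along the random path, and write $\Pi^l=\Pi_{b^l}$. For a family $(y_l)_{0\le l<m}$ of random vectors, define the norm

$$[y_l]=\Big(\sum_lb^l\,\mathbb E\|y_l\|^2\Big)^{1/2}.$$

Set

$$A=[\Pi^l\nabla f(x^l)],\qquad Y=[x^{l+1}-x^l],\qquad R=[x_t-x^l].$$

Suppose the path passes from a node $v$ at depth $l$ to its child $v_j$. Then

$$\Pi^l\nabla f(x^{l+1})=r_l-\Pi^l\bar e_l, \tag{6.1}$$

with the following definitions. If $j=1$, then $r_l=\Pi^l\nabla f(x^l)$ and $\bar e_l=0$. If $j>1$, then as in (4.7),

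$$r_l=\Pi^l\,\mathbb E_{v_{j-1}}\big(T(x_t)-T(x^{l+1})\big),\qquad\bar e_l=\mathbb E_{v_{j-1}}e_t.$$

Jensen's inequality and the ratio of consecutive weights give, for every fixed matrix $Q$,

$$\mathbb E\|Q\bar e_l\|^2\le\zeta^{-1}\,\mathbb E\|Qe_t\|^2. \tag{6.2}$$

Since $\sum_lb^l\|\Pi^le\|^2\le2\|e\|_P^2$, it follows that

$$[\Pi^l\bar e_l]\le2E,\qquad\sqrt b\,[\Pi^{l+1}\bar e_l]\le2E.$$

The triangle inequality gives $R\le Y+R/\sqrt b$, so $R\le2Y$. To estimate $r_l$, treat the cases $j=1$ and $j>1$ separately. In the second case, pass from $x_t$ to $x^{l+1}$ through $x^l$. This gives

$$[r_l]\le\sqrt{\omega_1}\,A+q(\sqrt2R+Y)\le qA+4qY.$$

Strong convexity on $x^l+\operatorname{range}\Pi^l$, together with (6.1), gives $(1-q)Y\le A+[r_l]+2E$. Because $q\le1/16$, we obtain

$$Y\le8(A+E),\qquad\sqrt b\,[r_l]\le33\sqrt\tau\,(A+E). \tag{6.3}$$

Applying $\Pi^{l+1}$ to (6.1) shows that

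$$A\le\|\nabla f(x^0)\|+\sqrt b\,[r_l]+2E.$$

Since $33\sqrt\tau\le\frac12$, it follows that

$$A\le2\|\nabla f(x^0)\|+5E. \tag{6.4}$$

The projectors $Q_l=\Pi^l-\Pi^{l+1}$ are mutually orthogonal and sum to $I$. Since $Q_l(x_t-x^{l+1})=0$, equation (6.1) gives

$$Q_l\nabla f(x_t)=Q_l\big(r_l-\bar e_l+T(x^{l+1})-T(x_t)\big).$$

The weights in band $l$ are below $b^{l+1}$. Using (6.2) with $Q=P^{1/2}Q_l$, we find

$$\Phi\le\zeta^{-1/2}E+\sqrt b\,[r_l]+qR\le\zeta^{-1/2}E+41\sqrt\tau\,(A+E).$$

Insert (6.4) and $E\le\zeta\Phi$ to obtain

$$\Phi\le(\sqrt\zeta+246\sqrt\tau)\,\Phi+82\sqrt\tau\,\|\nabla f(x^0)\|.$$

As $1-\sqrt\zeta=1000\sqrt\tau$, this implies $\Phi\le\|\nabla f(x^0)\|/9$. Finally, convexity and (2.4) give

$$f(\mathbb Ex_t)-f^*\le\mathbb E\|\nabla f(x_t)\|^2\le\Phi^2\le\tfrac4{81}\,(f(x^0)-f^*).\qquad\square$$
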